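# TUNING CURVED NETS: UNIFORM ACCURACY OF SURE FOR ALGEBRAIC FAMILIES OF LIPSCHITZ ESTIMATORS

Claude

*Autonomous unpublished manuscript*

This paper studies when Stein's unbiased risk estimate (SURE) can choose many regularization parameters for estimators that do not act componentwise. There are $n$ observations with independent normal errors of known variance, and loss is in-sample mean squared error. We consider $k$-parameter families of Lipschitz estimators that have polynomial covering numbers and are built from polynomial equations of total degree at most $e^H$, where $H$ is at least of order $n\log n$. If $\omega=kH/n^2\le1$, then SURE approximates the loss over the whole family, up to relative and absolute errors of order $\sqrt\omega\log(e/\omega)$. No convexity or piecewise linearity is required. It follows that SURE attains the oracle loss for the group lasso, the nuclear norm, and the elastic net in linear regression with $p$ regressors and *any* design, provided that $k\log(np)=o(n)$ and the signal is polynomially bounded. A corresponding result holds for seminorm penalties with a semidefinite representation. For $p\ge n^{20}$ and $n/k$ above a constant, we show that the condition on $k$ is necessary in the worst case and that the rate is sharp up to the factor $\log(e/\omega)$.

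## 1. INTRODUCTION

An estimator with several regularization parameters is useful only if those parameters can be chosen from the data. Abadie and Kasy (2019) and Vives-i-Bastida (2023; hereafter V23) study this choice for componentwise shrinkage. In that setting both the loss and Stein's (1981) unbiased risk estimate are averages of independent terms. Their analysis reaches regression after the regressors have been orthogonalized. That step changes the estimator and, as V23 (Section A.1) notes, it needs more observations than regressors. The theory therefore leaves out the elastic net (Zou and Hastie, 2005) as it is usually computed. It also leaves out penalties that tie coefficients together, such as the group lasso and the nuclear norm.

For these estimators, SURE is computable and is unbiased at each fixed parameter value (Zou, Hastie, and Tibshirani, 2007; Candès, Sing-Long, and Trzasko, 2013; Vaiter et al., 2017; Nobel, Candès, and Boyd, 2023). Unbiasedness says little about the minimizer, however. The degrees-of-freedom term is discontinuous in the parameters, and even a lasso path can have exponentially many pieces (Mairal and Yu, 2012). With a curved penalty, this term also varies within each piece. Minimization can select a rare parameter value at which it is far too small.

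### 1.1. Contribution

We show that the algebraic complexity of the estimator limits this danger. The main result, Theorem 2, bounds the error of SURE simultaneously over a family of Lipschitz estimators defined through polynomial equations. The same bound applies to curved convex penalties and to algorithms that minimize no convex objective.

For the group lasso, the nuclear norm, and the elastic net with $k$ parameters, the expected excess loss over the oracle is at most of order
$$\sqrt{\omega_0}\,\log(e/\omega_0),\qquad \omega_0=\frac{k\log(n+p+k+\|\mu\|)}{n},$$
where $\mu$ is the mean of the data (Theorem 3). This requires a correctly specified linear model and $\omega_0$ below a constant. It places no condition on the design or on sparsity, and the parameters range over all of $[0,\infty)^k$.

Theorem 4 gives designs, for $p\ge n^{20}$ and $n/k$ above a constant, on which the excess loss is at least of order $\min\{1,\sqrt{\omega_0}\}$. The same construction gives a single norm penalty for which the loss converges uniformly to the risk and SURE nevertheless fails. Some restriction on complexity is therefore unavoidable.

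### 1.2. Setup

The design is fixed, and errors are independent and normal with known variance. Normality is also assumed in V23's treatment of SURE, though not in its other results. Our loss concerns the mean of the observed responses. We make no claim about coefficient error or extrapolation.

### 1.3. Earlier Results

Oracle properties of SURE are classical for linear smoothers (Li, 1986; Kneip, 1994; see also Tibshirani and Rosset, 2019, and Cauchois, Ali, and Duchi, 2021). They are also known for componentwise rules (Donoho and Johnstone, 1995; Abadie and Kasy, 2019; Ghosh et al., 2025). Miolane and Montanari (2021) treat the lasso over a compact interval of parameters when the design has independent normal entries.

The closest result for general nonlinear estimators is that of Bellec and Zhang (2021, Section 3.3). It covers finitely many Lipschitz candidates, with a remainder that grows polynomially in their number. Our bound covers a continuum of candidates whose dimension can be nearly proportional to $n$.

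### 1.4. Method

The main new step is a rigidity property (Lemma 3). Suppose two members of an algebraic family give nearly the same fit at a typical data point. Then their Jacobians at that point are close in nuclear norm, even if both members were chosen after seeing the data. If this failed, their difference would send a large set into a tiny ball without shrinking volumes much. Some system of polynomial equations would then have more solutions than Bézout's theorem allows.

Combining the area formula with a degree bound is a standard idea in tame geometry (Yomdin and Comte, 2004). We also borrow the Gaussian change of variables (see Üstünel and Zakai, 2000) and the logarithmic barrier of interior point methods. Counting sign patterns of polynomials comes from Warren (1968) and Goldberg and Jerrum (1995). Balcan et al. (2022) use it to tune the elastic net across independent datasets.

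### 1.5. Overview

Section 2 defines the estimators, and Section 3 states the general results. Section 4 applies them to specific penalties and algorithms. Section 5 gives the lower bound, and Section 6 concludes. Proofs are in the Appendix.

## 2. SETUP

We observe
$$y=\mu+z,\qquad z\sim N(0,I_n),$$
where the known variance has been scaled to one. An estimator is a map $f:\mathbb R^n\to\mathbb R^n$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1. Nets

**Definition 1 (Net).** Let $X$ be any $n\times p$ matrix, and let each of $g_1,\dots,g_k$ be a seminorm on $\mathbb R^p$ or the square of one. The associated *net* is the family
$$f_\lambda(y)=X\hat\beta_\lambda,\qquad \hat\beta_\lambda\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\Big\{\tfrac12\|y-X\beta\|^2+\sum_{l=1}^k\lambda_lg_l(\beta)\Big\},\qquad\lambda\in[0,\infty)^k .$$

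A minimizer exists, as the proof of Lemma 1 shows. By convexity, the fit is unique and 1-Lipschitz in $y$. Since $f_\lambda(0)=0$, we have $\|f_\lambda(y)\|\le\|y\|$. For a net, we set
$$T_0=n+p+k+\|\mu\|.$$

### 2.2. Measuring Risk

The loss and the risk are
$$L(f)=\tfrac1n\|f(y)-\mu\|^2,\qquad R(f)=\mathbb E\,L(f).$$
We abbreviate $L(f_\lambda)$ to $L(\lambda)$, and similarly for other quantities. Our benchmark is the oracle loss $\inf_\lambda L(\lambda)$. Its expectation is at most the oracle risk $\inf_\lambda R(\lambda)$.

### 2.3. Data-Driven Regularization

Suppose that $f$ is Lipschitz and is continuously differentiable on an open set of full measure. Let $\partial f(y)$ be the convex hull of the limits of $\nabla f(x)$ as $x\to y$ within that set. We call $\operatorname{tr}J$, for $J\in\partial f(y)$, an *admissible* value of the degrees of freedom. Away from kinks, the only admissible value is the divergence. At a kink, any value between the extreme limits is admissible.

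Fix any rule that assigns an admissible value $\operatorname{df}(f)$, and define SURE by
$$\hat r(f)=\tfrac1n\|y-f(y)\|^2+\tfrac2n\operatorname{df}(f)-1 .$$
A *SURE selector* is a measurable choice of a member of the family whose value of $\hat r$ is within $1/n$ of the infimum.

### 2.4. Algebraic Families

**Definition 2 (Branch).** A *branch* with $k$ parameters is a family of maps
$$y\mapsto B_0y+B_1w(\theta,y),\qquad\theta\in(0,\infty)^k,$$
with fixed matrices $B_0,B_1$. Here $w:(0,\infty)^k\times\mathbb R^n\to\mathbb R^m$ is smooth and solves $m$ polynomial equations $P_i(\theta,y,w)=0$, and $\partial P/\partial w$ is nonsingular along the solution. Given integers $d_i\ge\max\{2,\deg P_i\}$, the branch has *degree* $\prod_id_i$ and *length* $\sum_id_i$.

First-order conditions are the usual source of branches. To accommodate kinks and degenerate solutions, we allow branches to be patched together, and we allow limits.

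**Definition 3 (Algebraic family).** Let $k\ge1$, $K\ge1$, $T\ge\max\{3,n,K\}$, and $H\ge n\log T$. Let $\mathcal F$ be a family of $K$-Lipschitz estimators, each continuously differentiable on an open set of full measure. We call $\mathcal F$ *$(k,H,T)$-algebraic* if the following conditions hold.

(i) There are finitely many branches with at most $k$ parameters, with lengths at most $T$ and degrees summing to at most $e^H$, such that every $f\in\mathcal F$ is a pointwise limit of patchworks. A *patchwork* is a $K$-Lipschitz map that agrees at each point with one of finitely many $K$-Lipschitz members of these branches.

(ii) For each $\rho\in(0,1)$, there is a subset of $\mathcal F$ with at most $(T/\rho)^k$ members such that every $f\in\mathcal F$ is at distance less than $\rho$ from one of them, uniformly on $\{x:\|x-\mu\|\le T\}$.

Condition (i) restricts the degrees of the polynomials and says nothing about their coefficients. This is why the conditioning of the design plays no role below.

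## 3. THEORETICAL RESULTS

### 3.1. Uniform Risk Convergence

Our first result is a counterpart of Theorem 1 in V23 for arbitrary designs and nonseparable penalties. It needs no algebraic assumption.

**THEOREM 1 (Uniform risk convergence).** *For every net and every $\mu$,*
$$\mathbb E\sup_{\lambda\in[0,\infty)^k}\Big(\sqrt{L(\lambda)}-\sqrt{R(\lambda)}\Big)^2\le C\,\frac{k\log T_0}{n}.$$

The proof shows that the fit depends on $\lambda$ only through a linear subspace that varies rationally with the parameters. Thus a net has small covering numbers, however many scales are present in the design.

### 3.2. Uniform Accuracy of SURE

Covering numbers control the fits, but SURE also involves their derivatives. The next theorem controls both.

**THEOREM 2 (Uniform accuracy of SURE).** *Let $\mathcal F$ be a $(k,H,T)$-algebraic family of $K$-Lipschitz estimators, and suppose that $\omega=kH/n^2\le1$. With probability at least $1-C/T$,*
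$$|\hat r(f)-L(f)|\le C\sqrt\omega\,\big\{L(f)+K\log(e/\omega)\big\} \tag{1}$$
*for all $f\in\mathcal F$ and all admissible values of $\operatorname{df}(f)$. If $\omega\le c$, then on the same event every SURE selector $\hat f$ satisfies*
$$L(\hat f)-\inf_{\mathcal F}L\le C\sqrt\omega\,\Big\{\inf_{\mathcal F}L+K\log(e/\omega)\Big\}. \tag{2}$$

Because (1) is simultaneous, it applies to any data-dependent member of the family. For example, SURE remains an accurate estimate of the loss at a local minimum found by a search algorithm.

If an estimate $\hat\sigma^2$ replaces the unit variance, the criterion changes by a term common to all $f$ and by a term of size at most $2K|\hat\sigma^2-1|$. The right-hand side of (2) then increases by at most $CK|\hat\sigma^2-1|$.

## 4. GROUP LASSO, NUCLEAR NORM, AND OTHER ESTIMATORS

### 4.1. Convex Penalties

We consider three types of net. All weights below are arbitrary nonnegative numbers, so some coefficients may be unpenalized.

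**Type A.** The vector $\beta$ is partitioned into blocks $\beta_b$, each arranged as a matrix, and $g_l(\beta)=\sum_ba_{bl}\|\beta_b\|_*$. Scalar blocks give the lasso, and column blocks give the group lasso. Matrix blocks give nuclear norm regularization. Blocks of different shapes may be mixed, as in sparse plus low-rank models.

**Type B.** Each $g_l$ is either $\sum_ja_{jl}|\beta_j|$ or $\sum_ja_{jl}\beta_j^2$. This includes the elastic net with group-specific parameters. With the design $[X,X]$, it includes lava (Chernozhukov, Hansen, and Liao, 2017).

**Type C.** The set $\{(\beta,t):g_l(\beta)\le t_l\text{ for all }l\}$ is the projection of
$$\{w=(\beta,t,v)\in\mathbb R^m:A(w)\succeq0\},$$
where $A$ is an affine function with symmetric $d\times d$ values and is positive definite at some point. The sparse group lasso and isotropic total variation on a planar grid are examples with $m$ and $d$ of order $p$.

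For types A and B, let $T_1=T_0$ and $n_1=n$. For type C, let $T_1=T_0+m+d$ and $n_1=n+m$.

**PROPOSITION 1.** *A net of type A, B, or C with $k\le n$ is $(Ck,\ Cn_1\log T_1,\ T_1^8)$-algebraic, with $K=1$.*

**THEOREM 3 (Oracle loss under any design).** *Consider a net of type A, B, or C, and suppose that*
$$\omega_0=\frac{k\,n_1\log T_1}{n^2}\le c .$$
*With probability at least $1-C/T_1^8$,*
$$|\hat r(\lambda)-L(\lambda)|\le C\sqrt{\omega_0}\,\{L(\lambda)+\log(e/\omega_0)\}\quad\text{for all }\lambda\in[0,\infty)^k .$$
*If $\mu=X\beta_0$ for some $\beta_0$, then every SURE selector satisfies*
$$\mathbb E\Big[L(\hat\lambda)-\inf_\lambda L(\lambda)\Big]\le C\sqrt{\omega_0}\,\log(e/\omega_0).$$

As an example, consider a panel in which an arbitrary fixed set of $n$ cells is observed. Penalize a matrix of interactive effects by its nuclear norm and the covariate coefficients by their $\ell_1$ norm, in the spirit of Athey et al. (2021). This is a net of type A with $k=2$. If $p$ and $\|\mu\|$ are polynomial in $n$, the expected excess loss on the observed cells is $O(n^{-1/2}\log^{3/2}n)$. No assumption on rank, incoherence, or the pattern of missing cells is needed.

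### 4.2. Algorithms and Networks

Theorem 2 does not require a symmetric Jacobian. It therefore applies to unrolled thresholding algorithms and to neural denoisers, which are also trained by SURE (Soltanayev and Chun, 2018).

**PROPOSITION 2.** *Let $f_\lambda$ be a feedforward network with $m$ ReLU units, whose weights and biases are affine functions of $\lambda\in\Lambda\subset(0,1)^k$. Let $K\ge1$ and $T\ge\max\{3,K,2(m+n)\}$. Suppose that each $f_\lambda$ is $K$-Lipschitz and that*
$$\|f_\lambda(x)-f_{\lambda'}(x)\|\le T\|\lambda-\lambda'\|_\infty\quad\text{whenever }\|x-\mu\|\le T .$$
*Then the family is $(2k,\ 2m+n\log T,\ T)$-algebraic.*

For bounded $K$, the error factors in Theorem 2 thus vanish when $km=o(n^2)$ and $k\log T=o(n)$.

## 5. WHEN SURE FAILS

The lasso with one parameter for each group of regressors is of both type A and type B. It already attains the rate of Theorem 3, apart from the factor $\log(e/\omega_0)$.

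**THEOREM 4 (Lower bound).** *Let $n\ge Ck$ and $p\ge n^{20}$. There are a design $X$, a mean $\mu=X\beta_0$ with $\|\mu\|\le n^6$, and a partition of the regressors into $k$ groups with the following property. For the lasso with one parameter per group, and with $\operatorname{df}$ equal to its smallest admissible value, every SURE selector satisfies*
$$\mathbb E\Big[L(\hat\lambda)-\inf_\lambda L(\lambda)\Big]\ge c\min\Big\{1,\sqrt{\frac{k\log p}{n}}\Big\}.$$

Consider the worst expected excess loss over nets of type A or B with $\mu=X\beta_0$ and $\|\mu\|\le n^6$. In the range of Theorem 4, it tends to zero if and only if $k\log p/n\to0$.

The construction also shows that Theorem 1 alone cannot justify SURE.

**COROLLARY 1.** *For every sufficiently large odd $n$, there are a norm $g$ on $\mathbb R^n$ and a mean $\mu$ such that the net with $X=I_n$ and penalty $\lambda g$ satisfies*
$$\mathbb E\sup_\lambda\Big(\sqrt{L(\lambda)}-\sqrt{R(\lambda)}\Big)^2\le\frac{C\log n}{n},\qquad \mathbb E\Big[L(\hat\lambda)-\inf_\lambda L(\lambda)\Big]\ge c,$$
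*where $\hat\lambda$ is any SURE selector based on the smallest admissible $\operatorname{df}$.*

## 6. CONCLUSION

Under normal errors, the validity of SURE for multidimensional regularization does not depend on componentwise structure. For Lipschitz families with polynomial covering numbers, it suffices that the number of parameters times the algebraic complexity $H$ be small relative to $n^2$. This gives guarantees under any design for the group lasso, the nuclear norm, and the elastic net.

Three questions remain open here. The upper and lower bounds differ by the factor $\log(e/\omega)$. The lower bound does not cover $p<n^{20}$. Finally, the remainder in Theorem 3 is at least of order $n^{-1/2}$, so it does not give a loss ratio tending to one when the oracle loss is smaller than that.

## APPENDIX

### A.1. Standard Facts

We use the following results.

**(F1) Sign patterns.** A list of $s$ real polynomials of degree at most $d\ge1$ in $v$ variables takes at most $(8eds)^v$ sign vectors in $\{-1,0,1\}^s$ (Warren, 1968; Goldberg and Jerrum, 1995).

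**(F2) Bézout's bound.** For a square system of real polynomial equations, the number of solutions with nonsingular Jacobian is at most the product of the degrees.

**(F3) Semialgebraic sets.** Projections and connected components of semialgebraic sets are semialgebraic. The boundary of a semialgebraic set is Lebesgue null. A semialgebraic map on $\mathbb R^n$ is continuously differentiable on an open set of full measure.

**(F4) Lipschitz maps.** For locally Lipschitz $\psi$ on an open subset of $\mathbb R^r$ with values in $\mathbb R^r$, and Borel $E$,
$$\int_E|\det\nabla\psi|=\int\#\{x\in E:\psi(x)=v\}\,dv .$$
Two Lipschitz maps have equal Jacobians almost everywhere on the set where they agree.

See Bochnak, Coste, and Roy (1998) for (F2) and (F3), and Evans and Gariepy (1992) for (F4).

### A.2. Lemma 1

**LEMMA 1 (Covering a net).** *For every net, every $R_0\ge1$, and every $\rho\in(0,1]$, there is a set of at most $(2npkR_0/\rho)^{Ck}$ parameter values with the following property. For each $\lambda\in[0,\infty)^k$, it contains a $\lambda'$ such that*
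$$\sup_{\|y\|\le R_0}\|f_\lambda(y)-f_{\lambda'}(y)\|<\rho .$$

**Proof.** By John's theorem, we can write $g_l(\beta)=\|D_l\beta\|_{(l)}^{e_l}$. Here $e_l\in\{1,2\}$, the matrix $D_l$ has at most $p$ rows, and $\|\cdot\|_{(l)}$ is a norm with $\|v\|\le\|v\|_{(l)}\le\sqrt p\,\|v\|$. Put $\tau_l=\lambda_l^{1/e_l}$. Stack $X,\tau_1D_1,\dots,\tau_kD_k$ into a matrix $B(\tau)$ with $N\le n+kp$ rows, and let $\Pi_\lambda$ be the orthogonal projector onto its range.

The fit $f_\lambda(y)$ is the block $v_0$ of a minimizer, over that range, of the coercive function
$$\Phi(v)=\tfrac12\|y-v_0\|^2+\sum_l\|v_l\|_{(l)}^{e_l}.$$
This function does not depend on $\lambda$. If $\|y\|\le R_0$, comparison with $v=0$ gives $\|v\|\le3R_0^2$ at a minimizer. On that ball, $\Phi$ has Lipschitz constant at most $10kpR_0^2$.

Suppose that $\|\Pi_\lambda-\Pi_{\lambda'}\|\le\eta$. Let $v,v'$ be corresponding minimizers, and put $\zeta=30kpR_0^4\eta$. Then
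$$\Phi(\Pi_{\lambda'}v)\le\Phi(v)+\zeta\le\Phi(\Pi_\lambda v')+\zeta\le\Phi(v')+2\zeta .$$
Strong convexity in the first block gives $\|(\Pi_{\lambda'}v)_0-v_0'\|\le2\sqrt\zeta$. Hence $\|v_0-v_0'\|\le2\sqrt\zeta+3R_0^2\eta$, which is less than $\rho$ for $\eta=c\rho^2/(kpR_0^4)$.

It remains to cover the projectors. Fix one of the $2^k$ patterns of zeros in $\tau$. The kernel of $B(\tau)$ is then constant. After restricting to a complement of it, we have $\Pi_\lambda=B(B^\top B)^{-1}B^\top$. Its entries are ratios of polynomials in $\tau$ of degree at most $2p$, with a positive denominator.

Compare each entry with each multiple of $\eta/N$ in $[-2,2]$. By (F1), these comparisons have at most $(CpN^3/\eta)^k$ outcomes. Projectors with the same outcome differ by at most $\eta$ in operator norm. Choose one parameter value for each outcome and each pattern of zeros. □

### A.3. Proof of Theorem 1

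Choose $R_0=CT_0^2$ so that $\mathbb E[4\|y\|^2\,1(\|y\|>R_0)]\le1$, and apply Lemma 1 with $\rho=1$. For each $\lambda$ and its representative $\lambda'$,
$$\|f_\lambda(y)-f_{\lambda'}(y)\|\le\Delta(y):=1+2\|y\|\,1(\|y\|>R_0),\qquad\mathbb E\Delta^2\le4 .$$
Replacing $\lambda$ by $\lambda'$ thus changes $\sqrt{nL}$ by at most $\Delta$ and $\sqrt{nR}$ by at most 2.

For each representative, $\sqrt{nL(\lambda')}$ is a 1-Lipschitz function of $z$. By Gaussian concentration, it is sub-Gaussian about its mean with variance proxy 1, and that mean is within 1 of $\sqrt{nR(\lambda')}$. There are at most $T_0^{Ck}$ representatives. The expected maximum of their squared deviations is therefore at most $Ck\log T_0$. □

### A.4. Lemma 2

For a Lipschitz map $h$, write $W(h)=z^\top h(y)-\operatorname{div}h(y)$.

**LEMMA 2 (Concentration).** *If $h$ is $2K$-Lipschitz, $0<t\le1/(4K)$, and $x>0$, then with probability at least $1-2e^{-x}$,*
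$$|W(h)|\le t\big(\|h(y)\|^2+\|\nabla h(y)\|_F^2\big)+x/t .$$

**Proof.** The map $z\mapsto z+th(\mu+z)$ is a Lipschitz bijection, because $th$ is a contraction. Changing variables in the normal density gives
$$\mathbb E\Big[\det(I+t\nabla h)\exp\big(-tz^\top h-t^2\|h\|^2/2\big)\Big]=1 .$$
If $\|A\|\le1/2$, then $|\operatorname{tr}A^j|\le2^{2-j}\|A\|_F^2$ for $j\ge2$. The series for the logarithm then gives $\log\det(I+A)\ge\operatorname{tr}A-\|A\|_F^2$. Consequently,
$$\mathbb E\exp\big\{-tW(h)-t^2(\|h\|^2+\|\nabla h\|_F^2)\big\}\le1 .$$
Apply Markov's inequality, and repeat with $-h$. □

### A.5. Lemma 3

**LEMMA 3 (Rigidity).** *Let $\mathcal F$ be $(k,H,T)$-algebraic, let $0<\rho\le T^{-20}$, and put*
$$q=\Big\lceil4k+2+\frac{4H}{\log(1/\rho)}\Big\rceil .$$
*There is an open set $G\subset\mathbb R^n$ with $\mathbb P(y\notin G)\le\rho$ such that, for every pair $f,f'\in\mathcal F$,*
$$\|\nabla f(x)-\nabla f'(x)\|_*\le2Kq\quad\text{for almost every }x\in G\text{ with }\|f(x)-f'(x)\|<\rho . \tag{3}$$

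**Proof.** If $q>n$, take $G=\mathbb R^n$. Assume from now on that $q\le n$.

*Step 1: The exceptional set.* Fix two of the branches, possibly the same, with degrees $D$ and $D'$. Add unused parameters if necessary, and concatenate their parameters into $\theta\in(0,\infty)^\kappa$, where $\kappa=2k$. Concatenate their unknowns into $w$ and their equations into $P$. Let $h(\theta,y)$ be the difference of the two maps, and let $M=\nabla_yh$.

Write $s_1\ge s_2\ge\cdots$ for singular values. Let $E_q(M)$ be the sum of the squared $q\times q$ minors of $M$. It equals the $q$th elementary symmetric function of the $s_j(M)^2$. Define
$$R_1=\rho^2-\|h\|^2,\qquad R_2=5K^2n-\|M\|_F^2,\qquad R_3=E_q(M)-n^{-2q}.$$
Let $U$ be the open set of $(\theta,y)$ at which all three are positive, and let $Y$ be its projection onto the $y$ coordinates. We will show that
$$\mathbb P(y\in Y)\le DD'\,T^{10q}\rho^{\,q-\kappa}. \tag{4}$$

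*Step 2: Choosing $\theta$ by polynomial equations.* On $U$, put
$$\phi=\sum_{i=1}^3\log R_i+\sum_{l=1}^\kappa\log\theta_l .$$
Each $R_i$ is bounded on $U$. Fix $a\in(0,\infty)^\kappa$ and $y\in Y$. Extend $\exp(\phi-a^\top\theta)$ by zero outside the fiber of $U$ over $y$. The extension is continuous on $[0,\infty)^\kappa$ and vanishes at infinity. It therefore has a positive maximum, at which $\nabla_\theta\phi=a$.

Apply Sard's theorem to $(\theta,y)\mapsto(\nabla_\theta\phi,y)$, and then Fubini's theorem. We can fix $a$ so that, for almost every $y$, all solutions of $\nabla_\theta\phi=a$ have $\nabla_\theta^2\phi$ nonsingular.

By the implicit function theorem, $Y$ is then, up to a null set, a countable disjoint union of Borel sets $Y_i$ with the following property. On an open neighborhood of $Y_i$, there is a smooth nonsingular solution $\theta^{(i)}(y)$ with $(\theta^{(i)}(y),y)\in U$. For $y\in Y_i$, let $\tilde h(y)$ and $\tilde M(y)$ be the value and the Jacobian of $y\mapsto h(\theta^{(i)}(y),y)$.

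*Step 3: A large minor.* Let $r=q-\kappa$. Positivity of $R_3$ gives $\prod_{j\le q}s_j(M)\ge n^{-3q/2}$. Positivity of $R_2$ gives $s_1(M)\le T^{5/2}$. By the chain rule, $\tilde M-M$ has rank at most $\kappa$, so $s_j(\tilde M)\ge s_{j+\kappa}(M)$. Hence
$$\prod_{j\le r}s_j(\tilde M)\ge T^{-3q/2-5\kappa/2}\ge T^{-4q}.$$
There are at most $n^{2r}$ minors of order $r$, and the sum of their squares is at least the square of this product. Thus there are row and column sets $I,I'$ of size $r$ with
$$|\det\tilde M_{II'}(y)|\ge T^{-5q}. \tag{5}$$

*Step 4: Counting preimages.* Fix $I$, $I'$, the coordinates of $y$ outside $I'$, and $v\in\mathbb R^r$. Each $y_{I'}$ that satisfies (5) and $\tilde h_I(y)=v$ gives a distinct solution $(w,\theta,y_{I'})$ of the square system
$$P=0,\qquad\nabla_\theta\phi=a,\qquad h_I=v . \tag{6}$$
The last block is affine in $(w,y)$. We now make the middle block polynomial.

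Let $\delta=\det(\partial P/\partial w)$, which has degree at most $2T$. By Cramer's rule, each first derivative of $w(\theta,y)$ equals a polynomial in $(\theta,y,w)$ of degree at most $2T$, divided by $\delta$. Therefore
$$N_1=R_1,\qquad N_2=\delta^2R_2,\qquad N_3=\delta^{2q}R_3$$
are polynomials of degrees at most $2$, $4T$, and $4qT$. Moreover,
$$\phi=\sum_i\log N_i-(q+1)\log\delta^2+\sum_l\log\theta_l .$$
Differentiate along $w(\theta,y)$, and multiply the $l$th equation by the nonzero factor $\theta_l\delta^2N_1N_2N_3$. The result is a polynomial equation of degree at most $15nT\le T^5$.

The solutions that we are counting are nonsingular. To see this, take a vector in the kernel of the Jacobian of (6). The first block forces its $w$ component to be the differential of $w(\theta,y)$. The second then forces its $\theta$ component to be the differential of $\theta^{(i)}(y)$. The third becomes $\tilde M_{II'}\,dy_{I'}=0$, so the vector is zero by (5). By (F2), there are at most $DD'T^{5\kappa}$ such solutions.

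*Step 5: The probability bound.* The values of $\tilde h_I$ lie in $[-\rho,\rho]^r$. Apply (F4) on the slice of each $Y_i$ and add the results. The set of $y_{I'}$ satisfying (5) has Lebesgue measure at most
$$T^{5q}\cdot DD'T^{5\kappa}\cdot(2\rho)^r .$$
The conditional density of $y_{I'}$ is at most $(2\pi)^{-r/2}\le2^{-r}$. Integrating over the other coordinates and summing over the at most $n^{2r}$ pairs $(I,I')$ proves (4).

Since $T^{10q}\le\rho^{-q/2}$, the sum of (4) over all pairs of branches is at most $e^{2H}\rho^{q/2-2k}\le\rho$.

The graph of $w$ is connected and closed in $\{\theta>0,\ P=0,\ \delta\ne0\}$. It is also open in that set, by the implicit function theorem. By (F3), this graph is semialgebraic, and hence so are $U$ and $Y$. In particular, $Y$ has a null boundary. Let $G$ be the complement of the closures of the finitely many sets $Y$. Then $G$ is open and $\mathbb P(y\notin G)\le\rho$.

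*Step 6: Patchworks and limits.* Take two $K$-Lipschitz members of the branches that differ by less than $\rho$ at $x\in G$. Then $R_1>0$ and $R_2>0$, so $R_3\le0$. This gives $s_q(M)\le1/n$, and therefore $\|M\|_*\le2K(q-1)+1\le2Kq$. Thus (3) holds for such members. By the second part of (F4), it holds for pairs of patchworks.

Finally, let $f$ and $f'$ be pointwise limits of patchworks. The common Lipschitz bound makes the convergence locally uniform, and it makes the Jacobians converge weak-* in $L^\infty$. Take $x\in G$ with $\|f(x)-f'(x)\|<\rho$. On a small ball around $x$, the Jacobian differences of the approximating pairs eventually lie almost everywhere in the closed convex set $\{M:\|M\|_*\le2Kq\}$. The same is true of their weak-* limit. This proves (3). □

### A.6. Proof of Theorem 2

For $J\in\partial f(y)$ and $\operatorname{df}(f)=\operatorname{tr}J$, expanding the square gives
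$$n\{\hat r(f)-L(f)\}=\|z\|^2-n-2\{z^\top(f(y)-\mu)-\operatorname{tr}J\}. \tag{7}$$
Note that $1\le k\le n\omega$ and $\log T\le n\omega$. With probability at least $1-3/T$, we have $\|z\|\le T$ and $|\|z\|^2-n|\le4n\sqrt\omega$, by Markov's inequality and the chi-square tail bound.

Let $j^*$ be the least integer $j\ge0$ with $2^j\ge\omega^{-1/2}$. For $0\le j\le j^*$, put
$$u_j=20\cdot2^jH/n,\qquad\rho_j=e^{-u_j}\le T^{-20\cdot2^j}.$$
Let $\mathcal N_j$ be the cover in Definition 3(ii) at scale $\rho_j$, so that $\log|\mathcal N_j|\le2ku_j$. Let $G_j$ and $q_j$ be given by Lemma 3 at the same scale. Since $k\le n\sqrt\omega\le2n2^{-j}$, we have $q_j\le15n2^{-j}$.

Set
$$t_j=\frac{2^j\sqrt\omega}{4K},\qquad x_j=7ku_j=140\cdot2^jn\omega,\qquad\text{so that}\qquad x_j/t_j\le CKn\sqrt\omega .$$
Apply Lemma 2 with $(t_0,x_0)$ to $f_0-\mu$ for every $f_0\in\mathcal N_0$. For each $j<j^*$, apply it with $(t_j,x_j)$ to $f_{j+1}-f_j$ for every pair in $\mathcal N_j\times\mathcal N_{j+1}$. Outside an event of probability at most $C/T$, all these bounds hold, $y$ lies in every $G_j$, and every member of the covers is continuously differentiable near $y$. We work on the intersection of these events.

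Take any $f\in\mathcal F$ and $J\in\partial f(y)$, and choose $f_j\in\mathcal N_j$ with $\|f(y)-f_j(y)\|<\rho_j$. Inequality (3) holds almost everywhere near $y$. By continuity, it holds at every nearby point of the open set on which $f$ is continuously differentiable. Taking limits and convex combinations yields
$$\|J-\nabla f_j(y)\|_*\le30Kn2^{-j}. \tag{8}$$

We now decompose
$$z^\top(f-\mu)-\operatorname{tr}J=W(f_0-\mu)+\sum_{j<j^*}W(f_{j+1}-f_j)+\big\{z^\top(f-f_{j^*})-\operatorname{tr}(J-\nabla f_{j^*})\big\},$$
with all maps evaluated at $y$. The first term satisfies
$$|W(f_0-\mu)|\le t_0\{2nL(f)+2+K^2n\}+x_0/t_0\le Cn\sqrt\omega\,\{L(f)+K\}.$$
For $h=f_{j+1}-f_j$, we have $\|h(y)\|\le1$. By (8),
$$\|\nabla h(y)\|_F^2\le\|\nabla h(y)\|\,\|\nabla h(y)\|_*\le CK^2n2^{-j}.$$
Thus each term of the sum is at most $CKn\sqrt\omega$ in absolute value. The last term is at most $T\rho_{j^*}+30Kn\sqrt\omega$ in absolute value, again by (8). Since $j^*\le C\log(e/\omega)$, substitution in (7) proves (1).

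For (2), apply (1) to both sides of $\hat r(\hat f)\le\hat r(f)+1/n$. When $C\sqrt\omega\le1/2$, we can rearrange and take the infimum over $f$. □

### A.7. Proof of Proposition 1

For all three types, the fits are semialgebraic, so the differentiability requirement follows from (F3). Lemma 1 with $R_0=2T_1^8$ gives condition (ii) of Definition 3. We verify condition (i).

*Type C.* Let $\psi(w)=\tfrac12\|w\|^2-\log\det A(w)$ on $\{A(w)\succ0\}$. This function is strongly convex and bounded below, and it diverges at the boundary. For positive $(\lambda,\epsilon)$, minimize
$$\tfrac12\|y-X\beta\|^2+\lambda^\top t+\epsilon\psi(w).$$
The Hessian is positive definite, so the minimizer is smooth in $(\lambda,\epsilon,y)$. Multiplying the first-order conditions by $\det A(w)$ gives $m$ polynomial equations of degree at most $d+2$, with nonsingular Jacobian at the minimizer. The fits $X\beta$ thus form a branch of degree $(d+2)^m$ and length $m(d+2)$. They are 1-Lipschitz in $y$ by convexity.

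Given $\lambda\in[0,\infty)^k$, use the parameters $(\lambda+\epsilon\mathbf 1,\epsilon)$, and call the resulting coefficient vector $\beta_\epsilon$. For every strictly feasible $w'=(\beta',t',v')$, the objective of Definition 1 at $\beta_\epsilon$ is at most
$$\tfrac12\|y-X\beta'\|^2+(\lambda+\epsilon\mathbf 1)^\top t'+\epsilon\{\psi(w')-\inf\psi\}.$$
Strictly feasible points are dense in the feasible set. Hence the objective at $\beta_\epsilon$ tends to its minimum as $\epsilon\to0$. Strong convexity in the fit gives $X\beta_\epsilon\to f_\lambda(y)$.

*Type A.* Here we use the dual problem, which has only $n$ unknowns. Let $a_b(\lambda)=\sum_la_{bl}\lambda_l$, and let $Z_b(u)$ be block $b$ of $X^\top u$, arranged as a matrix. The residual $y-f_\lambda(y)$ is the projection of $y$ onto
$$\{u:\|Z_b(u)\|\le a_b(\lambda)\text{ for all }b\}.$$
For $\epsilon'>0$, let $A$ be block diagonal with blocks
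$$\begin{pmatrix}(a_b(\lambda)+\epsilon')I&Z_b(u)\\ Z_b(u)^\top&(a_b(\lambda)+\epsilon')I\end{pmatrix}.$$
Its size is at most $2p$. The minimizer $u$ of $\tfrac12\|y-u\|^2-\epsilon\log\det A$ over $\{A\succ0\}$ is smooth in $(\lambda,\epsilon,\epsilon',y)$. It is a nonsingular solution of
$$(u-y)\det A-\epsilon\nabla_u\det A=0 .$$
The maps $y-u$ form a branch of degree $(2p+1)^n$ and length $n(2p+1)$. They are 1-Lipschitz because $u$ is a proximal map.

Given $\lambda\in[0,\infty)^k$, use $\lambda+\epsilon'\mathbf 1$. As $\epsilon\to0$, the argument for type C shows that $u$ converges to the projection onto $\{A\succeq0\}$. As $\epsilon'\downarrow0$, these closed convex sets decrease to the required one, so the projections converge too. A diagonal sequence gives $f_\lambda$ as a limit.

*Type B.* Add $\epsilon\|\beta\|^2/2$ to the penalty. It becomes $\sum_j(a_j|\beta_j|+c_j\beta_j^2/2)$, where $a_j$ is linear in $\lambda$ and $c_j>0$ is linear in $(\lambda,\epsilon)$. For the residual $u$, let $S=\{j:|X_j^\top u|>a_j\}$ and $\sigma_j=\operatorname{sign}(X_j^\top u)$. The first-order conditions give
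$$\Big(I+\sum_{j\in S}X_jX_j^\top/c_j\Big)u=y+\sum_{j\in S}\sigma_ja_jX_j/c_j .$$
Fix $(S,\sigma_S)$ and clear denominators. The maps $y-u$ then form a 1-Lipschitz branch of degree $(p+1)^n$ and length $n(p+1)$.

The pair $(S,\sigma_S)$ is determined by the signs of $2p$ linear functions of $(u,\lambda)$. By (F1), at most $(Cp)^{n+k}$ pairs occur. The perturbed fits are therefore patchworks of branches whose degrees sum to at most $T_1^{Cn}$. With parameters $(\lambda+\epsilon\mathbf 1,\epsilon)$, they converge to $f_\lambda$ as in type C. □

### A.8. Proof of Theorem 3

The condition $\omega_0\le c$ implies $k\le n$. The first claim follows from Proposition 1 and Theorem 2, whose $\omega$ is a constant multiple of $\omega_0$.

If $\mu=X\beta_0$, then $\inf_\lambda L(\lambda)\le L(0)\le\|z\|^2/n$. Taking expectations in (2) gives the required bound on the event of Theorem 2. Off that event, use $L(\hat\lambda)\le(\|y\|+\|\mu\|)^2/n$. By the Cauchy–Schwarz inequality, its contribution is at most $CT_0^2T_1^{-4}\le C/n$. □

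### A.9. Proof of Proposition 2

Declare each unit active or inactive. The units and outputs then solve a triangular system of $m+n$ equations of degree at most two, whose Jacobian has unit diagonal. This gives $2^m$ branches of degree $2^{m+n}$ and length $2(m+n)$. Their members are affine in $y$.

The map $f_\lambda$ is continuous and piecewise affine. It is a patchwork of those members that coincide with it on some nonempty open set, and those members are $K$-Lipschitz.

For condition (ii), partition $(0,1)^k$ into cubes of side less than $\rho/T$. Choose one point of $\Lambda$ from each cube that meets it. At most $(T/\rho+1)^k\le(T/\rho)^{2k}$ points are needed. □

### A.10. Proof of Theorem 4 and Corollary 1

Put
$$s=\lfloor(n/k-1)/2\rfloor,\quad Q=\lfloor p^{1/5}\rfloor\ge n^4,\quad M=s^5,\quad b=8^{-1/2},\quad\gamma=c_1\min\big\{1,\sqrt{(\log Q)/s}\big\},$$
where $c_1\le1/4$ is a small constant. We may take $s$ larger than any fixed constant. Note that $\gamma\sqrt s\to\infty$ as $s\to\infty$. We first construct one group, with $2s+1$ observations and a scalar $\lambda$.

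*Step 1: The design.* Split the observations into $s$ planes and one line. In plane $i$, the mean is $(0,M)$. Independently draw $\nu_i$ uniformly from $[Q^3,2Q^3]$ and $V_i$ uniformly from $[0,1]$. The *nodes* of plane $i$ are the points $a\in[-s,s]$ with $\nu_ia-V_i\in\mathbb Z$. Each node supplies the regressor $(a,M)/(bM+a^2/2)$, supported on that plane. The lasso residual $u$ in the plane is the projection of its data onto the polygon
$$\{u:|au_1+Mu_2|\le\lambda(bM+a^2/2)\text{ for all nodes }a\}. \tag{9}$$

The observation $y_0$ on the line has mean $\sqrt{(5/8+\gamma)s}$ and a single regressor $\varepsilon>0$, to be chosen in Step 4. There are at most $Q^4$ regressors in all.

Let $\mathcal E$ be the event that
$$\Big|\sum_iy_{i1}^2-s\Big|+\Big|\sum_iz_{i2}^2-s\Big|+\Big|\sum_iz_{i2}\Big|\le C\sqrt s,\qquad|z_0|\le C,\qquad\min_i|y_{i1}|\ge s^{-2}.$$
It has probability at least $0.9$. On it, all of $|y_{i1}|$, $|z_{i2}|$, and $|y_0|$ are at most $s/2$. We work on $\mathcal E$, and we drop the index $i$ when discussing one plane.

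*Step 2: The fit.* For $0\le\lambda\le10$, we claim that
$$u=\big(\lambda y_1/(1+\lambda),\ \lambda b\big)+O(s^{-3}). \tag{10}$$
Let $a$ be the node nearest to $y_1/(1+\lambda)$, and put $\tilde u=\lambda(a,\ b-a^2/(2M))$. For every node $a'$,
$$0\le a'\tilde u_1+M\tilde u_2=\lambda(bM+a'a-a^2/2)\le\lambda(bM+a'^2/2),$$
with equality on the right when $a'=a$. Thus $\tilde u$ is the projection of $\tilde y=\tilde u+S(a,M)$ for any $S\ge0$. Take $S=(y_2-\tilde u_2)/M=1+O(s/M)$. Then $\|\tilde y-y\|=O(s^{-3})$, and (10) follows because projection is 1-Lipschitz.

*Step 3: Unusually few degrees of freedom.* For $1\le\lambda\le2$ and real $|a|\le s$, define
$$S(a,\lambda)=\frac{ay_1+My_2-\lambda(bM+a^2/2)}{a^2+M^2},\qquad F(a,\lambda)=\{S(a,\lambda)+\lambda\}a .$$
Suppose that a node $a$ satisfies
$$|y_1-F(a,\lambda)|<\lambda/(2\nu). \tag{11}$$
At $u=y-S(a,\lambda)(a,M)$, the upper constraint for $a$ in (9) is tight. For any other node $a'$, the left side of the upper constraint minus its right side is
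$$(a'-a)\{y_1-F(a,\lambda)-\lambda(a'-a)/2\}<0,$$
because $|a'-a|\ge1/\nu$. The lower constraints are slack because $a'u_1+Mu_2\ge bM-O(s^2)>0$. Also, $S(a,\lambda)>0$. Hence the data lie outside the polygon and project to the interior of an edge. The plane then contributes one degree of freedom. In every case it contributes at most two.

Direct differentiation gives
$$\partial_aF=1+\lambda+O(s/M),\qquad\partial_\lambda F=a\{1+O(1/M)\}.$$
The equation $F(a,\lambda)=y_1$ therefore has a unique root $a^*(\lambda)$, with $|y_1|/3.1\le|a^*|\le s/3$. This root is monotone in $\lambda$, with $|da^*/d\lambda|\ge|y_1|/10$, and it does not depend on the nodes. Since $(1+\lambda)/4\le\lambda/2$, some node satisfies (11) whenever
$$\operatorname{dist}(\nu a^*(\lambda)-V,\mathbb Z)<1/4-1/s . \tag{12}$$

Consider $\lambda_t=1+t/(sQ)$ for $t=1,\dots,Q$. Call $t$ a *success* if (12) holds at $\lambda_t$ in at least $(1/2+\gamma)s$ planes. Conditional on the data, the number of such planes is binomial with parameters $s$ and $1/2-2/s$. The usual entropy lower bound on a binomial probability shows that the probability $\pi$ of success satisfies
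$$\pi\ge(s+1)^{-1}e^{-C\gamma^2s}\ge Q^{-1/2},$$
provided that $c_1$ is small.

For $t\ne t'$, the variable $\nu\{a^*(\lambda_t)-a^*(\lambda_{t'})\}$ is uniform on an interval of length at least $Q^2/(10s^3)\ge s^2$. Since $V$ is uniform and independent of $\nu$, the two phases in (12) have joint density at most $1+s^{-2}$ modulo one. Two successes thus have joint probability at most $e^{1/s}\pi^2$. By the second moment method, some success occurs with conditional probability at least
$$\{(Q\pi)^{-1}+e^{1/s}\}^{-1}\ge0.9 .$$
By Fubini's theorem, we can fix the nodes so that, with probability at least $0.8$ over the data, $\mathcal E$ holds and some success occurs.

*Step 4: SURE avoids small $\lambda$.* Almost surely, the data in each plane lie in the interior of the normal cone at a vertex of the polygon (9) with $\lambda=1$. For all sufficiently small $\lambda$, that plane contributes two degrees of freedom. Choose $\lambda_0\in(0,1)$ so that, with probability at least $0.9$, this is true in every plane for all $\lambda\le\lambda_0$. Set $\varepsilon=\lambda_0/s$. On $\mathcal E$, the fit and the degrees of freedom on the line are then zero for all $\lambda\ge\lambda_0$.

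All the preceding events hold together with probability at least $0.7$. Let $u$ now denote the residual of the whole group. For $\lambda\le\lambda_0$, we have $\|u\|^2+2\operatorname{df}\ge4s$. At a success, (10) gives
$$\|u\|^2+2\operatorname{df}\le\Big(\frac14+\frac18+\frac58+\gamma\Big)s+2\Big(\frac32-\gamma\Big)s+O(\sqrt s)=(4-\gamma)s+O(\sqrt s).$$
This is less than $4s-1$. Thus every $\lambda$ that minimizes this criterion to within 1 exceeds $\lambda_0$.

*Step 5: Larger $\lambda$ has larger loss.* At $\lambda=0$, the total squared error is $\|z\|^2=2s+O(\sqrt s)$. For $\lambda_0\le\lambda\le10$, by (10), it is
$$s\Big\{\frac1{(1+\lambda)^2}+\frac{\lambda^2}8+1+\frac58+\gamma\Big\}+O(\sqrt s)\ge(2+\gamma)s-O(\sqrt s),$$
because the first two terms in braces have minimum $3/8$, attained at $\lambda=1$.

The norm of the lasso residual is nondecreasing in $\lambda$. For $\lambda>10$, it is therefore at least $3.5\sqrt s$, while $\|z\|\le1.5\sqrt s$. The squared error is then at least $4s$. Hence the selected squared error exceeds the oracle value by at least $\gamma s/2$, with probability at least $0.7$.

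*Step 6: Conclusion.* Place $k$ copies of the design in diagonal blocks. Pad with zero rows, having mean zero, and with zero columns. This is possible because $kQ^4\le p$. The mean lies in the column space of $X$ and has norm at most $n^6$.

The loss and the smallest admissible degrees of freedom are additive over copies. A SURE selector therefore minimizes the criterion of each copy to within 1. The excess loss of each copy is always nonnegative, so
$$\mathbb E\Big[L(\hat\lambda)-\inf_\lambda L(\lambda)\Big]\ge\frac{0.35\,k\gamma s}{n}\ge c\min\Big\{1,\sqrt{\frac{k\log p}n}\Big\}.$$
This proves Theorem 4.

For Corollary 1, take $k=1$, $n$ odd, and $p\ge\max\{e^n,n^{20}\}$. No rows are padded, so $X$ has full row rank and $g(v)=\min\{\|\beta\|_1:X\beta=v\}$ is a norm on $\mathbb R^n$. The net with design $I_n$ and penalty $\lambda g$ has the same fits as this lasso, and hence the same excess loss. It has $n$ regressors, so Theorem 1 applies with $T_0\le Cn^6$. □
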